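# A Short Proof that Optimal Sparse Commitments Can Have Disjoint Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-sparse commitment is a mixed strategy that uses at most $k$ of a player's $n$ actions. Afiouni, Černý, Ling, and Kroer constructed zero-sum games whose optimal $k$-sparse commitments have pairwise disjoint supports for $2\le k\le\sqrt{2n}$. We reprove this result in a few lines: in a suitable hide-and-seek game, we let the opponent play uniformly on the support of the commitment and complete a square. For $n=N(N+1)/2$, the result extends to $k=1$. The same reply also solves the original game, which has blocks of actions of sizes $2,\dots,N$ and a stake $r>0$. We show that the uniform strategy on the $k$-th block is the unique optimum for all $2\le k\le N$ exactly when $r>(N-1)/4$. The original argument takes $r>N^2$.

## 1 Introduction

A player who can prepare only $k$ actions must decide which ones to prepare and how to randomize among them. It would be convenient if a solution for one value of $k$ could be reused for the next. Afiouni et al. (2025) show that this can fail completely. In their zero-sum games, no action belongs to the optimal commitments for two different values of $k$ between $2$ and $\sqrt{2n}$.

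In this paper, we give a short proof of that result. It rests on testing each commitment against one reply, the *uniform distribution on its own support*. This reply ignores the probabilities that the commitment assigns, so the actions in the support can be examined one at a time.

Strategies with small support have a long history. Althöfer (1994) and Lipton, Markakis, and Mehta (2003) obtain them by sampling, while McCarthy et al. (2018) optimize over them in security games. Drabent, Kubíček, and Lisý (2025) show that incremental constructions can fail for the related problem of choosing a small portfolio of opponent strategies.

The closest work is that of Afiouni et al. (2025), whose proof is the only earlier one we know. They partition the actions into blocks and place a high-stakes matching pennies game on each block. They then split the payoff into four terms and prove two lemmata. The first excludes large blocks by applying the pigeonhole principle twice to locate a damaging pure reply, and the second uses the first to exclude small blocks. We keep their idea of making a block of $k$ actions optimal for support size $k$. One identity replaces the decomposition, both lemmata, and the choice of a large stake.

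Our other ingredients are also familiar. Bounding a guarantee by a mixed reply is the easy half of the minimax theorem. Games with a reward for each location and a penalty for being found are known as hide-search games; see Creasey (2022), who builds on work of Sakaguchi. Our choice of rewards and penalties was suggested by the use of lines in the plane for capacity-constrained assortment problems (Rusmevichientong, Shen, and Shmoys 2010). The proofs do not depend on any cited result.

Our contributions are as follows. First, we prove the disjoint-support result, including uniqueness of the optimal commitments, by completing a square. Second, we reprove the theorem of Afiouni et al. about their specific game, and find the exact range of positive stakes for which it holds. Third, we recover the two consequences that they draw from that game: marginal returns in $k$ need not diminish, and the value need not be submodular in the set of allowed actions. Our statements are numbered to match theirs. We do not revisit their algorithms or their separate result on $k$-uniform strategies.

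## 2 Preliminaries

We consider two-player zero-sum games in which both players have the same $n$ actions. Player 1 receives $A_{ab}$ when she plays $a$ and Player 2 plays $b$. We write $\Delta^n$ for the set of mixed strategies, $\operatorname{supp}(x)=\{a: x_a>0\}$ for the support of $x$, and $u_S$ for the uniform distribution on a nonempty set $S$ of actions. The indicator of a statement $P$ is $\mathbf 1[P]$.

**Sparse commitments in zero-sum games.** A strategy $x\in\Delta^n$ guarantees Player 1 the payoff
$$v(x)=\min_b\,(x^TA)_b .$$
It is *$k$-sparse* if $|\operatorname{supp}(x)|\le k$. An *optimal $k$-sparse commitment* $x_k^*$ maximizes $v$ over the $k$-sparse strategies, and we set $v_k^*=v(x_k^*)$. For a nonempty set $S$, we let $v_S^*$ be the maximum of $v(x)$ subject to $\operatorname{supp}(x)\subseteq S$.

**The uniform reply.** A minimum is at most an average. Hence, whenever $\operatorname{supp}(x)\subseteq S$,
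$$v(x)\le x^TAu_S=\sum_{a\in S}x_a\,(Au_S)_a. \tag{1}$$

**Blocks.** Throughout, $B_1,B_2,\dots$ are disjoint sets of actions with $|B_i|=i$. The *level* of an action $a\in B_i$ is $\ell(a)=i$.

## 3 Structure of Sparse Commitments via the Uniform Reply

We now state the results; complete proofs are in the Appendix. In the first game, Player 1 hides at a location and Player 2 guesses where. Hiding at level $i$ earns $2i$, and being found there costs $i^2$.

**Proposition 1 (disjoint supports).** *Let $N\ge2$, and consider the zero-sum game on the $n=N(N+1)/2$ actions $B_1\cup\dots\cup B_N$ with*
$$A_{ab}=2\ell(a)-\ell(a)^2\,\mathbf 1[a=b]. \tag{2}$$
*For each $1\le k\le N$, the unique optimal $k$-sparse commitment is $u_{B_k}$, and $v_k^*=k$. In particular,*
$$\operatorname{supp}(x_k^*)\cap\operatorname{supp}(x_{k'}^*)=\emptyset\qquad\text{for all }1\le k<k'\le\sqrt{2n}.$$

These payoffs have a geometric explanation. A location of level $i$ that is searched with probability $t$ is worth $2i-i^2t$, which is the tangent to the convex curve $1/t$ at $t=1/i$. The uniform reply to a support of size $k$ searches each location of that support with probability $1/k$. At that point the $k$-th tangent lies strictly above all the others.

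Proposition 1 already establishes the existence result. Afiouni et al. derive it from a theorem about a different game, and the uniform reply proves that theorem too.

**Theorem 1 (the original game).** *Let $N\ge3$, $r>0$, and $c_i=2^{i-1-N}$. Consider the zero-sum game on $B_2\cup\dots\cup B_N$ with*
$$A_{ab}=c_i+r\big(\mathbf 1[b\in B_i]-i\,\mathbf 1[a=b]\big)\qquad\text{for }a\in B_i. \tag{3}$$
*If $r>(N-1)/4$, then for each $2\le k\le N$ the unique optimal $k$-sparse commitment is $u_{B_k}$, and $v_k^*=c_k$. If $r\le(N-1)/4$, this conclusion fails for $k=N-1$.*

**Remark 1.** In (3), a correct guess in block $i$ costs Player 1 the amount $r(i-1)$, as in the verbal description and the calculations of Afiouni et al. The displayed definition in their appendix has the position within the block in place of $i$, which we read as a misprint.

The other two properties of this game follow with little extra work.

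**Proposition 2 (increasing marginal returns).** *In game (3) with $N\ge4$ and $r>(N-1)/4$, the difference $v_{k+1}^*-v_k^*$ is strictly increasing over $2\le k\le N-1$.*

**Proposition 3 (failure of submodularity).** *In game (3) with $N\ge3$ and $r>(N-1)/4$, the set function $S\mapsto v_S^*$ is not submodular.*

## 4 Conclusion

In game (2), and in game (3) with $r>(N-1)/4$, the uniform reply rules out every support of size at most $k$ other than $B_k$. On $B_k$, Player 1 only has to make her largest probability as small as possible. These two steps prove the disjoint-support theorem of Afiouni et al. in full, both as an existence statement and for their own game.

## Appendix

### Proof of Proposition 1

Let $x$ have support $S$ of size $s\le k$. By (1),
$$v(x)\le\sum_{a\in S}x_a\Big(2\ell(a)-\frac{\ell(a)^2}{s}\Big)=s-\frac1s\sum_{a\in S}x_a\big(\ell(a)-s\big)^2 .$$
So $v(x)<k$ unless $s=k$ and every action of $S$ has level $k$, that is, unless $S=B_k$. In that case
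$$v(x)=2k-k^2\max_b x_b\le k,$$
with equality exactly when $x=u_{B_k}$. The claim about supports follows because the blocks are disjoint and $\sqrt{2n}<N+1$. $\blacksquare$

### Proof of Theorem 1

For any set $S$ of actions and any $a\in S\cap B_i$, averaging (3) over $b\in S$ gives
$$(Au_S)_a=c_i-r\,\frac{|B_i\setminus S|}{|S|}. \tag{4}$$

Suppose that $r>(N-1)/4$, and let $x$ have support $S\ne B_k$ with $|S|\le k$. Then (4) is strictly less than $c_k$ for every $a\in S$:

- If $i<k$, then already $c_i<c_k$.
- If $i=k$, then $B_k\setminus S$ is nonempty, so the subtracted term is positive.
- If $i>k$, then $|B_i\setminus S|\ge i-k$ and $|S|\le N-1$, so the subtracted term exceeds $(i-k)/4$. Moreover $(i-k)/4\ge c_i-c_k$, since consecutive terms of $c_2,\dots,c_N$ differ by at most $1/4$.

Hence $v(x)<c_k$ by (1).

If instead $x$ has support $B_k$, then $(x^TA)_b$ equals $c_k+r(1-kx_b)$ for $b\in B_k$, and equals $c_k$ for all other $b$. Thus $v(u_{B_k})=c_k$. Any other such $x$ has some $x_b>1/k$, and so $v(x)<c_k$. This proves the first assertion.

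For the second, suppose that $r\le(N-1)/4$, and let $T$ consist of $N-1$ actions of $B_N$. Then
$$v(u_T)=\frac12-\frac{r}{N-1}\ \ge\ \frac14=v(u_{B_{N-1}}),$$
so $u_{B_{N-1}}$ is not the unique optimal $(N-1)$-sparse commitment. $\blacksquare$

### Proof of Proposition 2

By Theorem 1, $v_{k+1}^*-v_k^*=c_{k+1}-c_k=2^{k-1-N}$ for $2\le k\le N-1$. $\blacksquare$

### Proof of Proposition 3

Let $z\in B_3$ and $S=B_2\cup\{z\}$. The quantity (4) equals $c_2$ for $a\in B_2$ and $c_3-2r/3$ for $a=z$. The latter is less than $c_2$, because $r>1/2$ and $c_3-c_2\le1/4$. By (1),
$$c_2=v(u_{B_2})\le v_{B_2}^*\le v_{B_2\cup\{z\}}^*\le c_2 .$$
So adding any single action of $B_3$ to $B_2$ gains nothing.

Under submodularity, the gain from adding an action cannot increase as the set grows. Adding the three actions of $B_3$ in turn would then give $v^*_{B_2\cup B_3}\le c_2$. But $v^*_{B_2\cup B_3}\ge v(u_{B_3})=c_3>c_2$. $\blacksquare$
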